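# Finding frequent items with high probability in insertion-only streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a 1-pass algorithm for approximating the most frequent items of an insertion-only stream whose contents and order are arbitrary but fixed in advance. Let $b$ be the number of buckets per table that the Count Sketch of Charikar, Chen and Farach-Colton needs. For at most $n$ arrivals from a universe of size $m$ and failure probability $\delta$, our algorithm stores $O(bL\log^{10}L)$ bits, where $L=\log(nm/\delta)$. When $m=n^{O(1)}$ and $\delta=n^{-\Theta(1)}$, this is $O(b\log n\,(\log\log n)^{10})$. The best previous bound in that regime was $O(b\log^2 n)$, even for constant $b$.

*Keywords:* Frequent items; Streaming algorithm; Failure probability

## 1. Introduction

Finding the most frequent items of a long stream in little memory is a standard task in data analysis. An algorithm that is queried often, or used inside another algorithm, should fail only with polynomially small probability. This paper is about the memory that such reliability costs.

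Let $S$ be a stream of at most $n$ items from $\{1,\dots,m\}$, in which item $y$ occurs $n_y$ times. To state bounds, we number the items so that $n_1\ge n_2\ge\cdots$. The following problem is from Charikar, Chen and Farach-Colton [6].

ApproxTop$(S,k,\varepsilon)$

*Given:* A stream $S$ with at least $k$ distinct items, and $0<\varepsilon<1$.

*Output:* $k$ items, each of frequency greater than $(1-\varepsilon)n_k$.

As in [6], the algorithm is given an integer $b$ with

$$b\ \ge\ k+\frac{4\sum_{y>k}n_y^2}{(\varepsilon n_k)^2}. \tag{1}$$

The main theorem of [6] solves the problem with probability $1-\delta$ using $O(b\log(n/\delta))$ counters of $O(\log n)$ bits each. Later algorithms improve on this for constant $\delta$, but their advantage disappears at $\delta=1/n$.

Let $n,m\ge2$, $\delta\le 1/2$ and $L=\log(nm/\delta)$. We solve ApproxTop in

$$O(bL\log^{10}L)\ \text{bits}.$$

Thus, when $m$ and $1/\delta$ are polynomial in $n$, each counter of [6] is replaced by $O((\log\log n)^{10})$ bits. There is no additive term, so for constant $b$ the space falls from $\log^2 n$ to nearly $\log n$. We also keep the stronger guarantee of [6] that every item of frequency above $(1+\varepsilon)n_k$ is reported. For polynomially small $\delta$ and the range of $b$ in Section 4.2, the bound is optimal up to the factor $\log^{10}L$.

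Throughout, the stream has no deletions and does not depend on the algorithm's coins. Space means the bits kept between arrivals, including all random seeds. We claim no bound on update time.

Section 2 reviews earlier work and Section 3 describes the algorithm. Section 4 proves the space bound, applies it to Zipfian distributions and gives the lower bound. Section 5 lists open questions.

## 2. Background

The Count Sketch combines hashing with the random signs of Alon, Matias and Szegedy [1]. When deletions are allowed, its $\log^2 n$ factor is necessary for finding heavy hitters [12].

For insertion-only streams, CountSieve [4] and then BPTree [3] use less space. BPTree finds the items whose squared frequency is a $1/b$ fraction of $F_2=\sum_y n_y^2$ in $O(b\log(b/\delta)\log(nm))$ bits. For $m$ and $1/\delta$ at most polynomial in $n$, our bound is smaller whenever $\log(b/\delta)=\omega((\log\log n)^{10})$. For small $b$ and constant $\delta$, BPTree remains better.

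Both [3] and [4] track $F_2$. Swartworth, Woodruff and Zhou [14] show that estimating $F_2$ to a small constant relative error, with polynomially small failure probability, takes $\Omega(\log^2 n)$ bits. Our algorithm works without such an estimate. It estimates and ranks frequencies, but does not test them against $\sqrt{F_2}$.

The closest work in technique is that of Velusamy and Yu [15], which extends the random-order algorithm of Braverman, Garg and Woodruff [5]. They use $O(b\log n)$ bits for $b=O(2^{\sqrt{\log n}})$ and constant failure probability. They assume that the heavy items occupy random positions, that $F_2$ is approximately known, and that a random oracle is available. We take four ideas from them:

- describing a candidate with few bits;
- remembering its time of origin only coarsely;
- checking candidates in a shared full-size register;
- charging the time spent on candidates to $F_2$.

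Our clock, patience classes and amplification step remove their three assumptions and reach arbitrary $\delta$.

Counting an item from a sampled occurrence onwards goes back to Gibbons and Matias [7]. Dropping a counter that grows too slowly appears in Manku and Motwani [13]. Jayaram, Woodruff and Zhou [11] use sampled counters for $\ell_p$ heavy hitters.

We use two results on pseudorandomness.

**Fact A** (Gopalan, Kane and Meka [8, Theorem 1.1]). There is an explicit generator of $\sigma\in\{\pm1\}^M$, with seed length $O(\log(M/\alpha)(\log\log(M/\alpha))^2)$, such that for every real vector $c$, $\mathbf E\,e^{\mathrm i\langle c,\sigma\rangle}$ is within $\alpha$ of its value for independent uniform signs.

Jayaram and Woodruff [10] used this generator in streaming algorithms.

**Fact B** (expander walks [9]). From $O(R)$ random bits one can generate $O(R)$ strings of $O(R)$ bits each, so that any fixed set of density at most $1/10$ contains half or more of them with probability at most $2^{-R}$.

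## 3. The Ladder Sketch algorithm

### 3.1. Intuition

Suppose we want to catch an item $x$ within its first $T$ occurrences. We can sample occurrences at rate about $L/T$ and follow each sampled item for as long as it keeps recurring. This gives $x$ about $L$ chances and keeps about $bL$ candidates at a time. Storing their identities would cost as much as the Count Sketch.

Instead, a hash function assigns each item a few times, its *names*, near which it may be sampled. A candidate is described by an interval containing one of its names. This interval lies near the present, so it takes few bits. It doubles whenever the candidate's count doubles, which moves the candidate up one level of a ladder.

Three difficulties remain. First, time must follow the second moment, since the stream may be bursty. We build a clock from one counter. It is accurate only to a factor $L^{O(1)}$, but it is accurate on all intervals at once.

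Second, that factor must not enter the space bound. We therefore sort candidates into $O(\log L)$ *patience classes* according to how slowly they recur. Slow candidates then cannot take the place of fast ones.

Third, one ladder succeeds only with constant probability. The clock spreads the occurrences of $x$ over many time intervals, and we run an independent ladder on each. Together they produce a stream of only $L^{O(1)}$ *tokens*, on which a Count Sketch has short counters.

### 3.2. Our algorithm

Logarithms are binary. Let $R$ be a power of two in $[CL,2CL)$, where $C$ is a sufficiently large absolute constant. Set

$$A=R^{57},\quad K=2^D=256A,\quad Q=K^2,\quad P=K^7,\quad G=K^{34},\quad \gamma=1/1000.$$

An *aligned* interval of length $z$ has the form $[rz,(r+1)z)$ for an integer $r$.

**Preprocessing.** We may assume $b\le m$. Repeat each arrival $K^4$ times, so that the length is at most $N=K^4n$. Let $b'=(40\log R)^2b$. If $b'\le8R$, put $b_0=b'$. Otherwise put $b_0=8R$ and split the universe by an $R$-wise independent hash function. The number of parts is a power of two in $[b'/R,2b'/R]$. Everything below runs separately on each part.

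**Ticks and holds.** A *timed stream* is a sequence of items and *ticks*. The *time* is the number of ticks so far. For a contiguous segment $W$, let $|W|$ be its number of ticks and $f_y(W)$ the frequency of $y$ in it. Write

$$F(W)=\sum_y f_y(W)^2,\qquad \Phi_T(W)=\sum_y\min\{1,f_y(W)^2/T^2\}.$$

The stream is *$\theta$-paced* if $F(W)\le\theta(1+|W|)$ for every $W$.

A *hold* with *patience* $\kappa$ starts at an occurrence of an item $y$. It stores $y$ and the count $c$ of its occurrences from that one onwards. It *succeeds* when $c$ reaches a given *target*. It *expires* when the number of ticks since its start reaches $\kappa c$.

A *register* runs one hold at a time in $O(R)$ bits. When busy it drops requests, and when free it serves one of any simultaneous requests.

**Clock$(\theta)$**, for $\theta\ge R^7$, inserts ticks into a stream.

Use Fact A with $\alpha=2^{-4R}$ to give a sign $\sigma(B,y)$ to every item $y$ and dyadic block $B$ of stream positions. There are at most $R$ block sizes. When $y$ arrives at position $u$, add $\sum_{B\ni u}\sigma(B,y)$ to a counter $Z$, initially zero.

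Choose an integer $\Delta$ with $\theta/4<(200R^2\Delta)^2\le\theta$, so that $\Delta\ge2R$. For each $j\ge0$ with $2^j\Delta\le RN$, keep an anchor $X_j$, initially zero. If $|Z-X_j|\ge2^j\Delta$ after an arrival, move $X_j$ by $2^j\Delta$ towards $Z$ and emit $4^j$ ticks.

**Ladder$(\lambda,\varphi)$**, for $\lambda=2^h\ge Q$, $h<R$ and $\varphi\ge1$, reads a timed stream with fewer than $A\lambda$ ticks and outputs tokens. Each token is an item.

Let $w$ be the least power of two that is at least $10^5D^2\varphi$. A pairwise independent function $g$ maps items to $w$ buckets. Independently, each item $y$ has *names* $\nu(y,j,a)$ for $0\le j\le h$ and $1\le a\le A$. The names are 3-wise independent and uniform on the multiples of $1/G$ in $[0,A\lambda)$.

Each bucket has one cell for each *class* $d=0,\dots,D$, and a cell holds at most one *entry*. An entry has a *level* $i\le h$, an aligned interval $I$ of length $2^i/G$, a number of credits and a timer. An item *matches* the entry if one of its names is in $I$. The ladder has two registers and follows three rules.

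1. *Birth.* Suppose $y$ arrives at time $t$. Consider each $(j,a)$ such that $t$ and $\nu(y,j,a)$ lie in the same aligned interval of length $2^j$. With probability $\gamma2^{-j}$, request a hold in the first register, with patience 1 and target $\min\{2^{j+1},\lambda\}$.
   - If $j<h$ and the hold expires with count at least $2^j$, create an entry of level $j$ with $\nu(y,j,a)\in I$. It goes in cell $(g(y),0)$, provided that cell is empty. We call $y$ its *founder*.
   - If $j=h$ and the hold succeeds, output $Q$ *direct* tokens $y$.

2. *Credit.* Let $Q_i=\min\{Q,2^i\}$ and $p_i=\max\{1,2^i/P\}$. Each occurrence of $y$ has, for each level $i$, a *level coin* that is heads with probability $Q_i/2^i$. If it is heads and $y$ matches a level-$i$ entry on arrival, request a hold in the second register, with patience $K$ and target $p_i$. A hold with target 1 succeeds at once and needs no register.
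   - On success, every level-$i$ entry that $y$ then matches gets a credit.
   - If $i=h$ and one of these entries is in a bucket charged fewer than $Q$ times, output one *sampled* token $y$ and charge one such bucket.
   - An entry with $Q_i$ credits goes to level $i+1$, replaces $I$ by the aligned interval of twice the length containing it, and resets its credits and timer. At level $h$ it is deleted instead.

3. *Move.* The timer of a level-$i$ entry counts ticks whose index is divisible by $2^i$. An entry of class $d$ with no move pending schedules one as soon as its timer is at least $2^{d+1}$. A newborn entry schedules one at once. Put $e=i+d$, and let $r2^e$ be the first multiple of $2^e$ not below the present time. The move happens at a uniformly random tick among $r2^e+1,\dots,(r+1)2^e$. The entry then goes to the class-$(d+1)$ cell of its bucket. It is deleted if that cell is occupied or $d=D$.

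**Detector$(T)$** reads a timed stream. Let $\lambda$ be the largest power of two not exceeding $T/(10^9R\log R)$, and let

$$\varphi=\frac{2b_0(T/\lambda)^2}{10^5R}=O(b_0R\log^2R).$$

Cut $[0,A\lambda)$ into $A$ *epochs* of length $\lambda$. On every dyadic run of epochs, run an independent Ladder$(\lambda,\varphi)$ with its own time starting at zero. There are fewer than $2A$ ladders, and $\log A+1$ are active at once.

Let $b_1=C_1b_0\log^4R$ for a large absolute constant $C_1$. Feed all tokens to a Count Sketch with $O(R)$ rows of $O(b_1)$ counters. The pairwise independent hash functions of the rows are seeded by Fact B.

After a token $y$, if its median estimate is at least $RQ/2$, put $y$ in a table of capacity $16b_1$, unless it is already there or the table is full. From then on the table counts the occurrences of $y$ in the timed stream exactly.

**Stage$(U)$** keeps a list, initially empty. Listed items are counted exactly and withheld from the rest of the stage.

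The other items are processed in *rounds*. A round runs a fresh Clock$(U/R^{31})$ and ends at its $R^{41}U$-th tick. During a round, each occurrence requests, with probability $1/(8R^{11}U)$, a hold with patience $R^{41}$ and target $U$. These requests share one register, which is cleared between rounds. If some hold succeeds, the item of the first such hold joins the list when the round ends.

The concatenated rounds form the *residual stream*. Run Detector$(T)$ on it for each $T=U,2U,4U,\dots,R^{19}U$. The stage ends after $R^{13}$ rounds, or when the list has more than $b_0$ items. Its count for an item is the count in the list plus the largest count in a detector's table, with missing counts taken as zero.

**The main loop** starts with $U=K^3$ and an empty table of estimates. When a stage ends, add its counts to the estimates and keep only the $b_0$ largest. The next $U$ is the least power of two that is at least $2U$ and at least every discarded estimate.

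To answer a query, add the counts of the current stage, divide by $K^4$ and round up. Call the result $\hat n_y$. The algorithm gives up if $U$ exceeds $N$ or a counter exceeds the size allotted below. This happens only in the failure events of the analysis.

## 4. Analysis

In this section, "with high probability" (w.h.p.) means with failure probability at most $(nmR)^{O(1)}2^{-R}$. We use a polynomial number of such statements, with absolute exponents. For large $C$ they hold together with probability at least $1-\delta$. The notation $o(1)$ refers to growing $R$.

We begin with two counting facts. The first is the discrete rising sun lemma.

**Lemma 1.** *(a) For nonnegative $\omega_1,\omega_2,\dots$, at most $\sum_r\omega_r$ indices $s$ satisfy $\omega_s+\dots+\omega_{s+r-1}\ge r$ for some $r\ge1$.*

*(b) In a $\theta$-paced stream with at most $N$ items, start a hold with patience $\kappa$ and no target at every occurrence. At any point at most $2\kappa\theta R$ of these holds are running.*

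**Proof.** For (a), repeatedly take the first uncovered such index and cover its interval. These intervals are disjoint, and each has weight at least its length.

For (b), consider the running holds with count in $[2^i,2^{i+1})$. They started fewer than $\kappa2^{i+1}$ ticks ago. By pacing, they belong to at most $\theta\kappa2^{i+1}/4^i$ items. Each item has at most $2^i$ of them. Sum over at most $R$ values of $i$. □

In (a), let $\omega_r$ be $1/\kappa$ times the number of ticks in the gap after the $r$th occurrence of an item. It follows that in a stream with $\ell$ ticks, at most $\ell/\kappa$ occurrences of that item start a patience-$\kappa$ hold that expires.

**Lemma 2.** *Clock$(\theta)$ uses $O(R\log^2R)$ bits. On a fixed input, w.h.p. its output is $\theta$-paced, and every input prefix $V$ causes at most $R^8F(V)/\theta$ ticks.*

**Proof.** An arrival changes $Z$ by at most $R$, so $|Z-X_j|<2^j\Delta$ is maintained. Since $X_j$ is a multiple of $2^j\Delta$, one bit determines it from $Z$. The seed dominates the space.

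For an interval $W$ of positions, let $Z(W)$ be the change in $Z$ over $W$, and let $\|W\|=\sqrt{F(W)}$. We claim that w.h.p., for all $W$,

$$|Z(W)|\le2R\|W\|, \tag{2}$$

$$\|W\|\ge24R^2\ \Longrightarrow\ |Z(B)|>\frac{\|W\|}{48R^2}\ \text{ for some dyadic }B\subseteq W. \tag{3}$$

The variable $Z(W)$ is an integer linear form in the signs, and its squared coefficients sum to at most $RF(W)$. For independent signs, Hoeffding's inequality bounds the failure probability of (2) by $2e^{-2R}$. By Fourier inversion, the generator changes each of the at most $2RN+1$ point probabilities by at most $\alpha$. This proves (2).

For (3), let $z=\|W\|/(24R^2)\ge1$. Cut $W$ greedily into pieces of norm in $[2Rz,3Rz)$ and a smaller remainder. By the triangle inequality there are at least $8R$ pieces. Each is a union of at most $2R$ dyadic blocks. So $W$ contains disjoint dyadic blocks $B_1,\dots,B_{8R}$ of norm at least $z$. Put

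$$Y=\prod_{r=1}^{8R}\frac{1+\cos(Z(B_r)/\|B_r\|)}2 .$$

The signs $\sigma(B_r,\cdot)$ occur only in the $r$th factor, and

$$\prod_y\cos\bigl(f_y(B_r)/\|B_r\|\bigr)\le e^{-1/2}.$$

For independent signs, conditioning on the signs of all other blocks therefore gives $\mathbf EY\le0.81^{8R}$. As $Y$ is a convex combination of functions $e^{\mathrm i\langle c,\sigma\rangle}$, the generator adds at most $\alpha$.

If $|Z(B_r)|\le z/2$ for all $r$, then $Y\ge0.93^{8R}$. By Markov's inequality this has probability below $2^{-R}$, which proves (3).

Now take a segment $W$ of the output, and let $W'$ consist of its items except the last. If $\|W'\|\ge96R^22^j\Delta$, then by (3) the anchor $X_j$ moves during $W'$, so $|W|\ge4^j$. Taking the largest such $j$, if there is one, gives

$$\|W\|\le\|W'\|+1\le200R^2\Delta\sqrt{1+|W|}.$$

Thus the output is $\theta$-paced.

Before the first move of $X_j$, and between consecutive moves, $Z$ changes by at least $2^j\Delta/2$. By (2), each such interval has $F\ge4^j\Delta^2/(16R^2)$. The values of $F$ on disjoint parts of $V$ sum to at most $F(V)$. Summing over at most $R$ anchors, $V$ causes at most $16R^3F(V)/\Delta^2\le R^8F(V)/\theta$ ticks. □

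Let $S_0$ denote the preprocessed stream of one part.

**Lemma 3.** *W.h.p. the residual stream of Stage$(U)$ is $(U/R^5)$-paced, has at most $R^{54}U$ ticks, and contains each item at most $R^{19}U$ times. If $\Phi_U(S_0)\le b_0$, then w.h.p. the stage does not end.*

**Proof.** Given the past, the input to a round's clock is fixed, so Lemma 2 applies. A segment meets at most $R^{13}$ rounds. By Cauchy–Schwarz, concatenation multiplies the pacing parameter by at most $R^{26}$. Each round has $F\le2R^{10}U^2$, which gives the bound on frequencies.

Suppose $\Phi_U(S_0)\le b_0$. Listed items have frequency at least $U$, so there are at most $b_0$ of them.

Fix a clock that satisfies Lemma 2 and completes its round. The round has $F\ge R^2U^2>9b_0U^2$, so some item occurs more than $3U$ times in it. At most $U$ of these occurrences start a hold that expires. We can therefore choose $U$ of them whose holds would succeed.

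Let $\rho=1/(8R^{11}U)$. For a chosen occurrence, consider the event that it makes a request, while no other chosen occurrence does, and no other occurrence whose hold would then be running does. By Lemma 1(b), this event has probability at least $\rho(1-3R^{11}U\rho)\ge\rho/2$.

These events are disjoint, so the round lists a new item with probability at least $R^{-11}/16$. This holds whatever happened in earlier rounds. By a Chernoff bound, w.h.p. the stage cannot complete $R^{13}$ rounds while listing at most $b_0\le8R$ items. □

Detectors do not influence the residual stream, so we may regard it as fixed. Each detector has $\lambda\ge U/R^2\ge Q$. Hence its input, and that of each of its ladders, is **$(\lambda/R^3)$-paced with fewer than $A\lambda$ ticks**. We assume this in Lemmas 4–7. In particular, the whole input has $F\le A\lambda^2$. We write $f_y$ for frequencies in the whole input.

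**Lemma 4.** *If an entry has level $i$ and class $d$ at time $t$, and its birth request was made at time $t_0$, then $t-t_0\le12\cdot2^{i+d}$. An entry can be stored in $O(\log R)$ bits.*

**Proof.** The birth hold lasts fewer than $2^{i+1}$ ticks. In class $d'$, the entry spends at most $2^{i'+d'+1}$ ticks at each level $i'\le i$ with no move pending. It spends at most $2^{i+d'+1}$ ticks with a move pending. Summing over $d'\le d$ gives the bound.

It follows that $I$ lies within $14K2^i$ of $t$, so its index modulo $32KG$ determines it. The level, credits and timer are at most $R^{O(1)}$. A pending move needs only $e$ and a flag showing that its run of ticks has begun. Within the run, the entry moves with probability one over the number of ticks remaining. □

A *period* of level $i$ is an aligned interval $J$ of length $K2^i$ that meets $[0,A\lambda)$. Let $J^*$ consist of the times within $16K2^i$ of $J$. Then $F(J^*)\le34K2^i\lambda$. If an entry has level $i$ at a time in $J$, then $J^*$ contains its interval, its birth hold and all holds credited to it so far.

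For the pair $(i,J)$ we say that an item $y$

- is *strong* if $f_y(J^*)\ge2^i/4$;
- is *significant* if $f_y(J^*)\ge2^i/(2P)$;
- *collides* if a name of $y$ in $J^*$ shares an aligned interval of length $2^i/G$ with a name of a significant item other than $y$.

There are $O(K\lambda/2^i)$ strong items and $O(KP^2\lambda/2^i)$ significant items.

The *last item* of an entry is the item most recently credited to it, or its founder if there is none. If the entry has level $i$ at a time in $J$, its last item is significant for $(i,J)$ and has a name in $I$.

Call the level coins *regular* if, for each $i$, no item gets $Q_i$ level-$i$ heads among fewer than $2^{i-1}$ consecutive occurrences. By a Chernoff bound, this fails with probability at most $NRe^{-Q/6}=o(1)$.

**Lemma 5.** *Suppose the level coins are regular.*

*(a) If $y$ matches a level-$i$ entry at a time in $J$, then for $(i,J)$ either $y$ collides, or $y$ is strong and has a name in $J^*$.*

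*(b) If an entry has level $i$ at time $t$, one of the following holds.*

- *Its founder $y$ satisfies $2^i\le4f_y$.*
- *Some item $y$ credited to it is significant and collides for a pair $(i',J)$, with $2^i\le2Pf_y$ and $0\le t-\min J\le25KPf_y$.*

**Proof.** (a) A matching item has a name in $I\subseteq J^*$. Suppose $y$ is not strong. If the entry was born at level $i$, its founder is strong, and so differs from $y$. Otherwise the entry got $Q_{i-1}$ credits at level $i-1$, and by regularity they did not all come from $y$. In both cases another significant item has a name in $I$.

(b) If all credits came from the founder, the birth rule and regularity give the first alternative. Otherwise consider the most recent change of the last item. Say it changed to $y$, at level $i'$ and in period $J$. Then $y$ is significant, collides, and has $f_y\ge2^{i'}/P$.

If $i\le i'+1$, then $2^i\le2Pf_y$. If $i\ge i'+2$, then $y$ supplied all credits at level $i-1$, so $2^i\le4f_y$. By Lemma 4,

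$$t-\min J\le K2^{i'}+12K2^i\le25KPf_y.\qquad\square$$

The next lemma is the core of the analysis.

**Lemma 6.** *Suppose the input to a ladder has $\Phi_\lambda\le\varphi$ and contains $x$ at least $17\lambda$ times. With probability at least $\gamma/4$, the ladder outputs at least $Q$ tokens $x$.*

**Proof.** Truncate the input after occurrence number $17\lambda$ of $x$. Call a birth request *proper* if its hold, when served, ends in one of the two ways listed in the birth rule. At each occurrence at most one value of $j$ is proper. A given occurrence makes the request $(j,a)$ with probability exactly $\gamma/(A\lambda)$.

*Step 1: choosing good starting points.* For $1\le d\le D$, define a deterministic function $\Lambda_d$ on tick indices by adding up these contributions:

- For each occurrence, at time $t_0$, of an item $y\ne x$ with $f_y<\lambda/4$, add $\gamma/(\lambda w)$ on $[t_0,\,t_0+49\cdot2^df_y]$.
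- For each $(i,J)$ and each $y\ne x$ significant for it, add $\zeta2^i/\lambda$ on $[\min J,\,\min J+26KPf_y]$, where $\zeta=K^{-17}$.

This function will bound the probability that a cell of $x$'s bucket is occupied. An item $y$ is significant for $O(Pf_y/2^i)$ periods of level $i$. Hence

$$\sum_t\Lambda_d(t)\le\frac{2^d\lambda\varphi}w+O(RKP^2A\zeta\lambda)=\frac{2^d\lambda\varphi}w+O(R\lambda/K). \tag{4}$$

Let $\eta=1/(100D)$. Call tick $t$ *$d$-crowded* if $\Lambda_d$ has average at least $\eta$ on some interval of indices starting at $t$. By Lemma 1(a), there are at most $\eta^{-1}\sum_t\Lambda_d(t)$ such ticks.

Call an occurrence of $x$ *weak* if a hold with patience $K$ and no target, started there, expires. At most $A\lambda/K$ occurrences are weak.

Let $\ell_r$ be the number of ticks in the gap after the $r$th occurrence of $x$, and let $\ell_{r,d}$ be the number of them that are $d$-crowded. Put

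$$\omega_r=32\Bigl(\mathbf 1[r\text{ is weak}]+\frac{\ell_r}K+\sum_{d=1}^D\frac{\ell_{r,d}}{2^d}\Bigr).$$

By (4),

$$\sum_r\omega_r\le\frac{64A\lambda}{K}+3200D^2\Bigl(\frac{\lambda\varphi}{w}+O(R\lambda/K)\Bigr)\le\frac\lambda2.$$

So at least $\lambda/2$ of the indices $s\le\lambda$ are *good*, meaning that

$$\omega_s+\dots+\omega_{s+r-1}<r\qquad\text{for }1\le r\le16\lambda. \tag{5}$$

Fix a good $s$. A patience-1 hold from $s$ either expires or reaches count $\lambda$, so exactly one $j$ is proper at $s$. Fix $a$. Condition on the request $(j,a)$ being made at $s$, and on the value $\nu_0$ of $\nu(x,j,a)$. The other names remain uniform and pairwise independent.

We show that, with conditional probability at least $1/2$, this is the only proper request of $x$ and $Q$ tokens $x$ are output. These events are disjoint for different $(s,a)$. Their probabilities thus sum to at least $\frac\lambda2\cdot A\cdot\frac\gamma{A\lambda}\cdot\frac12=\gamma/4$, as required.

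*Step 2: the birth.* The expected number of proper requests of $x$ through other names is at most $17\gamma$. The same bound holds for further proper requests through the fixed name. For $j=h$ this is immediate. For $j<h$, such requests come from one aligned interval of length $2^j$. The hold of the first occurrence there at which $j$ is proper lasts to the end of the interval, with count below $2^{j+1}$. So there are fewer than $2^{j+1}$ candidates, each requesting with probability $\gamma2^{-j}$.

We also exclude two kinds of competing birth requests.

- A request through another name, of any item, such that a hold with patience 4 and no target from its occurrence is running at $s$. By Lemma 1(b), the expected number is at most $(8\lambda/R^2)(R\gamma/\lambda)=o(1)$.
- An earlier request through the fixed name whose own hold would be running at $s$. Its target is at most $2^{j+1}$, so the expected number is at most $2\gamma$.

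Altogether the excluded events have probability at most $0.04$. Outside them, our request is served. If $j=h$, the direct tokens are output and we are done. Assume from now on that $j<h$.

An entry born with count $c$ leaves class 0 within $3c$ ticks of its request. The patience-4 hold from that request is still running then. So the class-0 cells are empty at $s$, and they stay empty while our hold occupies the register. Our entry is therefore created.

*Step 3: collisions.* An item has at most $RA$ names. Sum over pairs of names, neither of which is the fixed one. The probability that such a pair makes $y$ collide for $(i,J)$ is at most

$$O\Bigl(\frac{RK2^i}\lambda\Bigr)\cdot O\Bigl(\frac{KP^2\lambda}{2^i}\Bigr)\cdot\frac{R2^i}{G\lambda}=O\Bigl(\frac{R^2}{K^{18}}\Bigr)\frac{2^i}\lambda .$$

For $y\ne x$, pairs involving $\nu_0$ add at most $R2^i/(G\lambda)$. Thus

$$\mathbf{Pr}[y\text{ collides for }(i,J)]\le\zeta2^i/\lambda\qquad(y\ne x). \tag{6}$$

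For $y=x$, such pairs add $O(RKP^2/G)\le\zeta$ for $O(1)$ periods per level. Level $i$ has at most $2\lambda/2^i$ periods. So any given item collides somewhere with probability $O(R\zeta)$.

At most $4AP^2$ items have $f_y\ge\lambda/(2P)$, and at most $16\varphi$ have $f_y\ge\lambda/4$. With probability $1-o(1)$, then, all of the following hold:

- the level coins are regular;
- no item with $f_y\ge\lambda/(2P)$ ever collides, and in particular $x$ does not;
- no $y\ne x$ with $f_y\ge\lambda/4$ has $g(y)=g(x)$.

Suppose they do. No other item is credited to our entry, since that would make $x$ collide. Also $x$ never matches another entry: at the first such moment, that entry's last item would differ from $x$, and again $x$ would collide. Finally, by Lemma 5(b), no other entry in bucket $g(x)$ reaches level $h$. So that bucket is charged only for our entry.

The remaining probability bounds use only the conditioning of Step 1. We combine all excluded events by a union bound at the end.

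*Step 4: the ideal run.* In the *ideal run*, our entry is alone, only $x$ makes requests, every request is served, and every move from a class below $D$ succeeds. This run depends only on the level coins of $x$ and the entry's move coins. Outside the events excluded so far, the real entry follows it until a request is dropped or a move finds an occupied cell.

Number the occurrences of $x$ from 1, starting at $s$. By (5), at least $5\cdot2^i$ of those numbered $8\cdot2^i+1,\dots,14\cdot2^i$ are not weak. Except with probability $Re^{-Q}$, they include $Q_i$ level-$i$ heads for every $i\le h$. Holds from these heads succeed by occurrence $15\cdot2^i$.

The entry is born before occurrence $2^{j+1}$. By induction on $i$, it completes each level $i\ge j$ by occurrence $15\cdot2^i$, unless it has been deleted by a move from class $D$.

Suppose it schedules a move from class $d$ at level $i$, within the first $16\cdot2^i$ occurrences. At least $2^{i+d}$ ticks have then passed since $s$. By (5) with $r=16\cdot2^i$, fewer than $K2^i$ ticks have passed. Hence $d<D$, so that deletion never occurs.

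By (5) again, fewer than $2^{i+d}$ of these ticks are $(d+1)$-crowded. So one of the last $2^{i+d}$ ticks is not. All possible ticks for the move lie among the $3\cdot2^{i+d}$ indices starting at that one. Therefore

$$\Lambda_{d+1}\text{ has average below }3\eta\text{ over the possible ticks of the move.} \tag{7}$$

*Step 5: occupied cells.* Let $O_d$ be the union of some of the intervals defining $\Lambda_d$. Include one of the first kind if its occurrence makes a proper request and $g(y)=g(x)$. Include one of the second kind if $y$ collides for $(i,J)$. By (6), $\mathbf{Pr}[t\in O_d]\le\Lambda_d(t)$.

Outside the events excluded in Steps 2 and 3, Lemmas 4 and 5(b) show that another entry can occupy cell $(g(x),d)$ at tick $t$ only if $t\in O_d$.

The sets $O_d$ depend only on $g$, the names and the birth coins. They are therefore independent of the ideal run. By (7), the probability that one of the moves of Step 4 enters a class $d$ at a tick in $O_d$ is at most $3\eta D=0.03$.

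*Step 6: dropped requests.* Consider a level-$i$ head with $p_i\ge2$, at an occurrence of $y$ in period $J$. Call it a *potential request* if, for $(i,J)$, either $y$ is strong and has a name in $J^*$, or $y\ne x$ collides. By Lemma 5(a) and Step 3, every real request to the second register is a potential request.

Fix an occurrence of $x$. We bound the expected number of potential requests whose holds would be running there, including those that start or finish there.

For the colliding kind, Lemma 1(b) leaves at most $2K\lambda R$ starting occurrences. By (6), each contributes at most $Q\zeta/\lambda$ per level.

For the strong kind at level $i$, the hold started in one of two periods. Each period has $O(K\lambda/2^i)$ strong items. Each of them other than $x$ has a name in $J^*$ with probability $O(RK2^i/\lambda)$. Counting $x$ as well, we expect $O(RK^2)$ such items. At most $p_i$ occurrences of each can have a running hold, and they get $Q/P$ heads in expectation.

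The expected total is therefore at most

$$\beta=O(KR^2Q\zeta+K^2R^2Q/P)=O(R^2/K^3).$$

In Step 4, the level-$i$ requests of the ideal run come from the first $16\cdot2^i$ occurrences. These get at most $16Q$ level-$i$ heads in expectation. Each such coin is independent of all other potential requests. So the probability that any of these heads meets another running potential request is at most $16QR\beta=o(1)$.

The excluded events have total probability at most $0.07+o(1)<1/2$. Outside them, our entry collects $Q$ credits at level $h$, and each produces a token $x$. □

**Lemma 7.** *Detector$(T)$ uses $O(b_0R\log^7R)$ bits. If its input has $\Phi_T\le b_0$, then w.h.p. its count for every item $x$ is at least $f_x-T$.*

**Proof.** We have $w=O(b_0R\log^4R)\le R^3$. By Lemma 4, the active ladders use $O(\log R)\cdot O(wD\log R+R)=O(b_0R\log^7R)$ bits.

There are at most $2AwQ$ sampled tokens. An item $y$ gets at most

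$$\mu_y=(\log A+1)Qf_y/\lambda$$

direct tokens, and none if $f_y<\lambda$. Since $F\le A\lambda^2$, there are $R^{O(1)}$ tokens in all. So the Count Sketch needs $O(\log R)$ bits per counter, and both it and the table fit in the stated space.

Suppose $f_x\ge T$, since otherwise there is nothing to prove. Take $r_0=10^5R$ consecutive groups of $\lfloor T/r_0\rfloor\ge10^4\lambda\log R$ occurrences from the first $T$ occurrences of $x$. By pacing, an epoch contains $x$ at most $\lambda$ times. The epochs strictly between the first and last epoch of a group form at most $2(\log A+1)$ dyadic runs. One of these runs contains $x$ at least $17\lambda$ times.

This gives $r_0$ disjoint runs. Their values of $\Phi_\lambda$ sum to at most

$$\sum_y\min\{r_0,f_y^2/\lambda^2\}\le b_0(T/\lambda)^2.$$

So at least half of them have $\Phi_\lambda\le\varphi$. Their ladders are independent. By Lemma 6 and a Chernoff bound, w.h.p. $x$ gets at least $RQ$ tokens by its $T$th occurrence.

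Next we bound the total number $c_y$ of tokens $y$. Sampled tokens come from distinct level-$h$ heads, and $y$ gets $\mu_y$ of these in expectation. So w.h.p., for all $y$,

$$c_y\le7\mu_y+R\le\max\{14\mu_y,2R\},\qquad \mu_y=O(\log^2R)\,RQf_y/T.$$

Items with $c_y\le2R$ have no direct tokens. Their squared counts therefore sum to at most $2R\cdot2AwQ\le(RQ)^2$. Hence the token stream has $\Phi_{RQ}\le b_1$.

The tokens are independent of the Count Sketch. Fix a query and a row with $v$ counters. The queried item shares a counter with another item of count at least $RQ$ with probability at most $b_1/v$. The remaining items contribute variance at most $b_1(RQ)^2/v$. For $v\ge170b_1$, the row errs by more than $RQ/4$ with probability at most $1/10$.

By Fact B, w.h.p. all queried medians err by at most $RQ/4$. Only items with $c_y\ge RQ/4$ then enter the table, and there are at most $16b_1$ of them. So $x$ finds room, and enters by the time it has $RQ$ tokens. □

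We can now assemble the parts.

**Theorem 1.** *Given $b\ge1$, $n$, $m$ and $\delta$, the Ladder Sketch makes one pass and stores $O(bL\log^{10}L)$ bits, where $L=\log(nm/\delta)$. Fix an insertion-only stream of at most $n$ items from $\{1,\dots,m\}$, and any $\tau>0$, unknown to the algorithm, with*

$$\sum_y\min\{1,n_y^2/\tau^2\}\le b.$$

*With probability at least $1-\delta$, every item $y$ satisfies $n_y-\tau\le\hat n_y\le n_y$.*

**Proof.** A stage has $O(\log R)$ detectors, so one part uses $O(b_0R\log^8R)$ bits. The splitting function takes $O(R^2)$ bits and is used only when $b'>8R$. The total is $O(b'R\log^8R)=O(bL\log^{10}L)$.

No estimate counts an occurrence twice, and $n_y$ is an integer, so $\hat n_y\le n_y$. For the lower bound we may assume $1/2\le\tau\le n$. Indeed, for smaller $\tau$ the hypothesis also holds at $1/2$, where the rounded estimates are exact.

Let $T$ be the largest power of two not exceeding $K^4\tau/(20\log R)$. Then $K^3\le T\le N$, and the repeated stream has $\Phi_T\le b'$.

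If the universe is split, $\Phi_T(S_0)$ is a sum of $R$-wise independent variables in $[0,1]$, with mean at most $R$. Consider the sum of their products over ordered $R$-tuples of distinct indices. Its mean is at most $R^R$, and it is at least $(7R)^R$ when $\Phi_T(S_0)>8R$. So w.h.p. every part has $\Phi_T(S_0)\le b_0$.

Fix a part. At most $b_0$ of its items have frequency at least $T$, so every discarded estimate is below $T$. By Lemma 3, a stage with $U=T$ does not end. Hence the values of $U$ are distinct powers of two, all at most $T$.

An item loses occurrences in three ways.

- In a stage with $R^{19}U<T$, it loses at most $R^{19}U$, by Lemma 3. These losses total at most $T$.
- Each of the other stages runs Detector$(T)$ and loses at most $T$, by Lemma 7. There are at most $19\log R+1$ such stages.
- A discarded estimate is at most the next value of $U$. These losses total at most $2T$.

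The total loss is at most $20T\log R\le K^4\tau$. Dividing by $K^4$ proves the theorem. □

**Theorem 2.** *Let $S$ be a fixed insertion-only stream of at most $n$ items from $\{1,\dots,m\}$. Given $b$ satisfying (1), the Ladder Sketch solves* ApproxTop$(S,k,\varepsilon)$ *with probability at least $1-\delta$ in*

$$O\Bigl(b\,\log\frac{nm}\delta\,\Bigl(\log\log\frac{nm}\delta\Bigr)^{10}\Bigr)$$

*bits. On the same event, its list contains every item of frequency above $(1+\varepsilon)n_k$.*

**Proof.** By (1), Theorem 1 applies with $\tau=\varepsilon n_k/2$. Output the $k$ items with the largest estimates. Each has estimate, and hence frequency, at least $n_k-\tau>(1-\varepsilon)n_k$. An item of frequency above $(1+\varepsilon)n_k$ has estimate above $n_k$. Fewer than $k$ items have such an estimate, so it is listed. □

### 4.1. Analysis for Zipfian distributions

Suppose $n_y$ is proportional to $y^{-z}$, with $z$ and $\varepsilon$ constant. The values of $b$ are computed in [6]. Table 1 gives the resulting space when $m=n^{O(1)}$ and $\delta=1/n$.

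**Table 1.** Bits of space for ApproxTop, up to constant factors.

| Zipf parameter | Count Sketch | Ladder Sketch |
|---|---|---|
| $z<\frac12$ | $m^{1-2z}k^{2z}\log^2n$ | $m^{1-2z}k^{2z}\log n\,(\log\log n)^{10}$ |
| $z=\frac12$ | $k\log m\log^2n$ | $k\log m\log n\,(\log\log n)^{10}$ |
| $\frac12<z\le1$ | $k\log^2n$ | $k\log n\,(\log\log n)^{10}$ |

For $z>1$, deterministic counter algorithms already use $O(k\log n)$ bits [2].

### 4.2. A lower bound

A standard encoding argument shows how much room is left.

**Proposition 1.** *Suppose $\varepsilon\le1/4$, $b\ge2(k+4/\varepsilon^2)$, $b^2\le\min\{n,m\}$ and $\delta\le m^{-2}$. A 1-pass algorithm that solves* ApproxTop *with probability $1-\delta$ on every stream satisfying (1) needs $\Omega(b\log m)$ bits.*

**Proof.** Let $s=\lfloor b/128\rfloor$ and $v=\lfloor1/\varepsilon\rfloor-2$. Reserve $k$ items. The stream begins with two copies of each member of a set $H$ of $s$ unreserved items. It continues with $v+2$ copies each of $k-1$ reserved items, $v+1$ copies of the last reserved item, and $v$ copies of an unreserved item $y$.

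Its length is at most $b^2$. Also $n_k\ge v+1\ge1/(2\varepsilon)$, so the right side of (1) is at most $k+64s+4/\varepsilon^2\le b$.

A correct list contains $y$ exactly when $y\in H$. Trying every $y$ on the memory state after $H$ therefore recovers $H$ with probability at least $1/2$. So the state needs $\log\binom{m-k}s-1=\Omega(b\log m)$ bits. □

When $n$ and $1/\delta$ are also polynomial in $m$, this is $\Omega(bL)$.

## 5. Conclusions

On insertion-only streams, the accuracy and reliability of the Count Sketch can be had with nearly as few bits as it has counters, provided the universe has polynomial size. Replacing $\delta$ by $\delta/n$ makes Theorem 1 hold for all prefixes at once, within the same space bound. The Ladder Sketch is not linear, so it does not extend to the max-change problem of [6].

The constants are large, and we have not optimized the exponent 10. It remains open to determine the correct power of $\log L$ at polynomially small failure probability, and to reach this space with fast updates.
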